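\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\noindent\emph{\textbf{#1:}} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{When Does Business Time Remove Stochastic Volatility from a Fractional Market?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log price $\int\sigma\,dB^H$, with $1/2<H<1$, is studied on its business clock $\int\sigma^{1/H}dt$. The log volatility is a nondegenerate Volterra process of roughness $\gamma\in(0,1/2]$; diffusion volatility is the case $\gamma=1/2$. If the volatility is independent of $B^H$ and $\gamma>\max(1/4,H-1/2)$, the law of the time-changed price is equivalent to that of fractional Brownian motion. This holds although its conditional law given the volatility is almost surely singular. If the volatility is independent and $\gamma\le1/4$, the two laws are singular, and a wavelet kurtosis separates them. Thus $1/4$ is the exact threshold when $H\le3/4$. With any nonzero constant leverage correlation, and $\gamma>1-H$, the laws are singular, and a wavelet skewness separates them. In particular, for autonomous diffusion volatility and every $H\in(1/2,1)$, business time removes the volatility, up to equivalence of laws, if and only if there is no leverage.
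\end{abstract}

\noindent\textbf{Key Words:} fractional Brownian motion, stochastic volatility, time change, leverage, equivalence of measures, wavelet analysis

\section{Introduction}

An old idea in finance, associated with Clark \cite{clark}, is that the heavy tails and volatility clustering of returns come from using the wrong clock. For models driven by Brownian motion this is a theorem. On the clock $\int\sigma^2dt$ the integral $\int\sigma\,dW$ is a Brownian motion, whatever the roughness of $\sigma$ and its dependence on $W$ \cite{dambis,dubins}. Models with long range dependence have been built in both ways. Mandelbrot \emph{et al.} \cite{mfc} run a fractional Brownian motion (fBm) on a random clock, while Bayraktar, Poor and Sircar \cite{bps} describe the S\&P 500 index by $\int\sigma\,dB^H$; see also \cite{bp}. The authors of \cite{bps} derive the limit law of a wavelet estimator of $H$ for constant $\sigma$, and argue from H\"older regularity that stochastic volatility does little harm. The central limit theorems for power variations in \cite{cnw} allow stochastic volatility of H\"older order above $1/2$. Diffusion volatility falls just short of this condition, and empirical studies suggest much rougher paths \cite{gjr}.

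Here we ask whether, in this range, the volatility leaves a trace that \emph{any} statistic could detect with certainty once the clock has been changed. The closest results we know concern perturbations of other kinds. Han and Schied \cite{hs} give conditions under which fBm plus an adapted drift has a law absolutely continuous with respect to that of fBm. Cheridito \cite{cheridito} and van Zanten \cite{vz} showed that adding an independent smoother fBm preserves equivalence exactly when the Hurst parameters differ by more than $1/4$; their processes are Gaussian. Smooth deterministic changes of clock, with the appropriate weight, are classical in representation theory \cite{neretin}. For the log-correlated field, Fan and Sung \cite{fs} proved that a deterministic quasisymmetric change of clock preserves equivalence exactly when its log derivative has half a derivative in $L^2$.

Our volatility paths do not have half a derivative, and almost every one of them produces a singular Gaussian law. We find that the mixture of these laws can nevertheless be equivalent to fBm. The proof combines a linearization of the covariance with the second moment method from signal detection \cite{is}; compare the randomized shifts of \cite{shamov}.

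\subsection{The Model}

Fix $H\in(1/2,1)$ and put $\alpha=H-1/2$, $q=1-H$. Let $(W,V)$ be a pair of Brownian motions indexed by $\RR$, relative to a common filtration, with constant correlation $\rho\in[-1,1]$. Let $B=B^H$ be the standard fBm defined by
\begin{equation}\label{mvn}
\int f\,dB=c_H\int \mathcal If\,dW,\qquad \mathcal If(s)=\int_s^\infty(t-s)^{\alpha-1}f(t)\,dt,
\end{equation}
where $c_H>0$. The variance of this integral is
\[
\|f\|^2=\iint f(s)f(t)K(s-t)\,ds\,dt,\qquad K(z)=H(2H-1)|z|^{-2q}.
\]
We write $\mathfrak H$ for the corresponding Hilbert space. Note that $\hat K(\xi)$ is a constant multiple of $|\xi|^{-2\alpha}$.

Throughout the paper the volatility is given by
\begin{equation}\label{vol}
\log\sigma_t=g_t+\int_0^t(t-s)^{\gamma-1/2}a_s\,dV_s,\qquad 0<\gamma\le1/2,
\end{equation}
under the following assumptions.
\begin{itemize}
\item The process $a$ is adapted, positive and locally H\"older of some positive order.
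\item The process $g$ is adapted, $g_0$ is constant, and $g$ is locally H\"older of some order $\beta>\gamma$, with $\beta>1/2$ if $\gamma>1/4$.
\item $\int_0^\infty\sigma_t^{1/H}dt=\infty$. (This can be arranged by changing $a$ and $g$ after any given horizon.)
\end{itemize}
For $\gamma=1/2$ this includes the autonomous diffusions $d\sigma=\mu_1(\sigma)dt+\mu_2(\sigma)dV$ that stay in $(0,\infty)$, with locally Lipschitz coefficients and $\mu_2>0$. An example is Heston volatility under the Feller condition. For $\gamma<1/2$ it includes rough Bergomi volatility \cite{bfg}. A positive Lipschitz seasonal factor can be absorbed in $g$.

The log price is $Y_t=\int_0^t\sigma\,dB$. We call the volatility \emph{exogenous} if $(V,a,g)$ is independent of $W$. Then $\rho=0$, and $Y$ is a Wiener integral given $\sigma$. We say that there is \emph{leverage} if $\rho\ne0$. In that case we assume $\gamma>1-H$, as in \cite{bps}, so that $Y$ is a pathwise Young integral.

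\subsection{Business Time}

Define
\[
\theta(t)=\int_0^t\sigma_s^{1/H}ds,\qquad \tau=\theta^{-1},\qquad Z_x=Y_{\tau(x)}.
\]
Self-similarity dictates this clock, since it makes $Z$ a standard fBm when $\sigma$ is constant. The process $Z$ is the record of prices in business time, without the calendar time stamps. Let $\PP_Z$ and $\PP_H$ be the laws of $Z$ and $B$ on $C[0,1]$. We prove the following.

\begin{center}
\begin{tabular}{lll}
Volatility & Roughness & $\PP_Z$ and $\PP_H$\\ \hline
exogenous & $\max(1/4,H-1/2)<\gamma\le1/2$ & equivalent (Theorem \ref{equiv})\\
exogenous & $0<\gamma\le1/4$ & singular (Theorem \ref{kurt})\\
with leverage & $1-H<\gamma\le1/2$ & singular (Theorem \ref{skew})
\end{tabular}
\end{center}

Section 2 proves the equivalence and draws its consequences for estimation. Section 3 constructs the wavelet statistics that detect roughness and leverage. Two estimates on stochastic integrals are proved in the Appendix. The letter $C$, and the constants in pathwise $O(\cdot)$ bounds, may be random and are almost surely finite.

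\section{Equivalence with Fractional Brownian Motion}

\begin{theorem}\label{equiv}
Suppose that the volatility \eqref{vol} is exogenous and that $\gamma>\max(1/4,H-1/2)$. Then $\PP_Z$ and $\PP_H$ are mutually absolutely continuous.
\end{theorem}

We first describe the volatility on the new clock. We then show that only the part of the conditional covariance that is linear in $\log\sigma$ matters. Finally we average this part over the volatility.

\subsection{The Volatility on the Business Clock}

This subsection does not assume exogeneity. Put $\sigma_t=\sigma_0$ for $t<0$, and define
\[
v(x)=\log\tau'(x)=-H^{-1}\log\sigma_{\tau(x)},\qquad
(\tilde W,\tilde V)_x=\int_0^{\tau(x)}\sigma^{1/(2H)}d(W,V).
\]
The function $v$ is locally H\"older of every order below $\gamma$. By L\'evy's theorem, $(\tilde W,\tilde V)$ is a pair of Brownian motions with correlation $\rho$ in the time-changed filtration. Let
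\[
U_x=\int\big[(x-y)_+^{\gamma-1/2}-(-y)_+^{\gamma-1/2}\big]d\tilde V_y,\qquad
b_x=-H^{-1}a_{\tau(x)}e^{\gamma v(x)}.
\]
Thus $U$ is a multiple of an fBm of index $\gamma$, with $U=\tilde V$ if $\gamma=1/2$. The process $b$ is negative and locally H\"older. The next lemma is proved in the Appendix.

\begin{lemma}\label{clock}
(a) On $(-\infty,2]$ we have $v=N+R$, where
\[
N(x)=\int_0^{x}(x-y)^{\gamma-1/2}b_y\,d\tilde V_y\quad(x\ge0),\qquad N(x)=0\quad(x<0),
\]
and $R$ is H\"older of every order below $\min(\beta,2\gamma)$.

(b) For some $c>0$ and all $x,y\in[1/8,2]$,
\[
|v(y)-v(x)-b_x(U_y-U_x)|\le C|y-x|^{\gamma+c}.
\]
\end{lemma}

\subsection{Linearizing the Conditional Covariance}

Let the volatility be exogenous. Given $\sigma$, the process $Z$ is centered Gaussian. A change of variables shows that $\int f\,dZ$ has conditional variance
\begin{equation}\label{cov}
\|\sigma\cdot f\circ\theta\|^2=\iint f(x)f(y)K(x-y)\,\mathcal C_v(x,y)\,dx\,dy,
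\end{equation}
where
\[
\mathcal C_v(x,y)=e^{qv(x)+qv(y)}\Big(\frac1{x-y}\int_y^xe^{v}\Big)^{-2q}.
\]
Write $\mathcal C_v=1+\mathcal Lv+\mathcal R_v$, with linear part
\[
\mathcal Lv(x,y)=q\Big(v(x)+v(y)-\frac2{x-y}\int_y^xv\Big).
\]
Adding a constant to $v$ changes none of these functions. Hence
\begin{equation}\label{rem}
|\mathcal R_v(x,y)|\le C|x-y|^{2\lambda}\qquad\text{if }v\in C^\lambda.
\end{equation}

For the rest of this section fix $\lambda$ with $\max(1/4,\alpha)<\lambda<\gamma$. Fix also a smooth function $\zeta$, supported in $(-1,2)$ and equal to one on $[0,1]$. We identify bounded bilinear forms on $\mathfrak H$ with operators, and write $\|\cdot\|_{S_p}$ for the Schatten norms. Thus $S_2$ is the Hilbert--Schmidt class.

\begin{lemma}\label{nonlin}
For $v\in C^\lambda(\RR)$, the form with kernel $F(x,y)=\zeta(x)\zeta(y)K(x-y)\mathcal R_v(x,y)$ is Hilbert--Schmidt on $\mathfrak H$.
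\end{lemma}

\pf{Proof} Let $\nabla_h$ be the difference of step $h$ in $x$, and $\nabla'_k$ that of step $k$ in $y$. With $s=|x-y|$, we claim that for $0<h,k\le s/4$,
\begin{equation}\label{three}
|F|\le Cs^{2\lambda-2q},\quad |\nabla_hF|\le Ch^\lambda s^{\lambda-2q},\quad
|\nabla_h\nabla'_kF|\le C(hk)^\lambda s^{-2q}.
\end{equation}
Take the intervals of length $s/2$ centered at $x$ and $y$, rescale by $s$, and subtract $v(x)$ from $v$. On the convex hull of the two intervals, the resulting function $u$ has $C^\lambda$ norm $O(s^\lambda)$.

On the product of the two intervals, consider the bounded functions whose two first differences and whose mixed difference are $O(h^\lambda)$, $O(k^\lambda)$ and $O((hk)^\lambda)$. They form a Banach algebra, closed under composition with smooth functions. The average of a bounded function over $[y,x]$ has the form $(G(x)-G(y))/(x-y)$ with $G$ Lipschitz, so averaging is a bounded linear map into this algebra. Therefore $u\mapsto\mathcal C_u$ is a smooth map from $C^\lambda$ into the algebra, with derivatives bounded on bounded sets. By Taylor's formula $\mathcal R_u$ has norm $O(s^{2\lambda})$, which gives \eqref{three}.

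By symmetry let $h\le k$. Use the three bounds of \eqref{three} on the regions $s\le4h$, $4h<s\le4k$ and $s>4k$. (In the second region, bound the mixed difference by two first differences, and use the first bound again where one of them is within $4h$ of the diagonal.) This gives
\[
\|\nabla_h\nabla'_kF\|_{L^2}^2\le C\int_0^{C}s^{4\lambda-4q}\,(1\wedge h/s)^{2\lambda}(1\wedge k/s)^{2\lambda}\,ds.
\]
Choose $\vartheta$ with $\alpha<\vartheta<\min(\lambda,\alpha+\lambda-1/4)$. Since $\alpha+q=1/2$, we have $4\lambda-4q-4\vartheta>-1$. The right side is thus at most $C(1\wedge h)^{2\vartheta}(1\wedge k)^{2\vartheta}$. By Plancherel's theorem, the squared Hilbert--Schmidt norm is a constant times
\[
\int_0^\infty\!\!\int_0^\infty\|\nabla_h\nabla'_kF\|_{L^2}^2\,(hk)^{-1-2\alpha}\,dh\,dk,
\]
and this is finite. \eop

For $u\in C^\lambda$ supported in $[-1,2]$, let $\Delta(u)$ be the form with kernel $K(x-y)\mathcal Lu(x,y)$ on $\RR^2$. If $w'=u$, this kernel equals
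\[
q\,(u(x)+u(y))K(x-y)+(w(x)-w(y))K'(x-y).
\]
In the isometric coordinates $f\mapsto(\hat K/2\pi)^{1/2}\hat f$, it follows that $\Delta(u)$ has kernel $(2\pi)^{-1}\hat u(\xi-\omega)m(\xi,\omega)$, where
\[
m(\xi,\omega)=|\xi\omega|^\alpha\Big[q\big(|\xi|^{-2\alpha}+|\omega|^{-2\alpha}\big)
-\frac{\xi|\xi|^{-2\alpha}-\omega|\omega|^{-2\alpha}}{\xi-\omega}\Big].
\]
This is a paracommutator in the sense of Janson and Peetre \cite{jp}. The symbol $m$ is homogeneous of degree zero and smooth off the axes, and
\begin{equation}\label{symbol}
|\xi^i\omega^j\partial_\xi^i\partial_\omega^jm|\le C_{ij}\big(|\xi/\omega|^\alpha+|\omega/\xi|^\alpha\big).
\end{equation}
It vanishes on the diagonal, because $2q=1-2\alpha$. Hence $m(\omega+1,\omega)=O(1/|\omega|)$ at infinity. Since also $2\alpha<1$, scaling gives
\begin{equation}\label{msq}
\int m(\omega+k,\omega)^2\,d\omega=C_H|k|,\qquad C_H<\infty.
\end{equation}
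In particular $\Delta(u)$ is Hilbert--Schmidt if $u$ is H\"older of an order above $1/2$.

\begin{lemma}\label{lin}
Let $P_\Lambda$ be the projection onto the frequencies $|\xi|>\Lambda$, where $\Lambda\ge4$. Then $\Delta(u)-P_\Lambda\Delta(u)P_\Lambda$ is Hilbert--Schmidt, and
\[
\|P_\Lambda\Delta(u)P_\Lambda\|_{S_4}\le\epsilon(\Lambda)\|u\|_{C^\lambda},
\]
where $\epsilon(\Lambda)$ does not depend on $u$ and tends to zero as $\Lambda\to\infty$.
\end{lemma}

\pf{Proof} By \eqref{symbol} and \eqref{msq}, the integral in \eqref{msq} restricted to $|\omega|\le\Lambda$ is at most $C_\Lambda(1+|k|)^{2\alpha}$. Since $\lambda>\alpha$, this is integrable against $|\hat u(k)|^2$. With the symmetric estimate, this proves the first assertion.

Use smooth dyadic partitions of unity to cut the kernel into blocks $\Delta_{jl}$, on which $|\xi|\asymp2^j$ and $|\omega|\asymp2^l$. By symmetry take $j\ge l\ge0$. We claim that, for $\|u\|_{C^\lambda}\le1$,
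\begin{equation}\label{blocks}
\|\Delta_{jl}\|_{\rm op}\le C2^{\alpha(j-l)-\lambda j},\qquad
\|\Delta_{jl}\|_{S_2}\le C2^{l/2}\,2^{\alpha(j-l)-\lambda j}.
\end{equation}
If $j-l\ge3$, we may replace $u$ by a smooth restriction to frequencies of order $2^j$, whose $L^\infty$ and $L^2$ norms are $O(2^{-\lambda j})$. By \eqref{symbol} and Fourier inversion, the localized symbol is a superposition of functions $e^{is\xi}e^{it\omega}$ with total weight $O(2^{\alpha(j-l)})$. The block is therefore a superposition of multiplication operators composed with translations. This gives the first bound, and integrating the squared kernel gives the second.

If $j-l\le2$, apply the same argument to the symbol $m/(\xi-\omega)$, which is smooth and of size $2^{-j}$ on the block. The multiplier is now the derivative of a low-pass part of $u$, with $L^\infty$ and $L^2$ norms $O(2^{(1-\lambda)j})$. This proves \eqref{blocks}.

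Since $\|\cdot\|_{S_4}^2\le\|\cdot\|_{\rm op}\|\cdot\|_{S_2}$, we obtain $\|\Delta_{jl}\|_{S_4}\le C2^{(\alpha-\lambda)(j-l)}2^{(1/4-\lambda)l}$. This is summable, and only the blocks with $2^l\ge\Lambda/2$ contribute to $P_\Lambda\Delta(u)P_\Lambda$. \eop

\subsection{Averaging over the Volatility}

We use two facts from \cite{bogachev}. The first is the Feldman--H\'ajek theorem. Two centered Gaussian laws are equivalent if and only if their covariance forms define equivalent norms and differ by a Hilbert--Schmidt form; otherwise they are singular. The second is that a set which is invariant, up to null sets, under all Cameron--Martin shifts has Gaussian measure zero or one.

\medskip
\pf{Proof of Theorem \ref{equiv}}

\emph{Step 1: reduction to the linear part.} Let $\Omega_n$ be the event that $|b|\le n$ on $[0,2]$ and $\|\zeta N\|_{C^\lambda}\le n$. These events are independent of $W$, and their probabilities tend to one. Fix $n$. By Lemma \ref{lin} there is a deterministic $\Lambda$ such that
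\[
D=P_\Lambda\Delta(\zeta N)P_\Lambda\quad\text{satisfies}\quad\|D\|_{S_4}\le1/2\ \text{ on }\Omega_n.
\]
Let $\mathfrak H_1$ be the closure in $\mathfrak H$ of the bounded functions supported in $[0,1]$. Since $\gamma>1/4$, the function $R$ is H\"older of an order above $1/2$, so $\Delta(\zeta R)$ is Hilbert--Schmidt. By Lemmas \ref{nonlin} and \ref{lin}, the form \eqref{cov} on $\mathfrak H_1$ differs from $I+D$ by a Hilbert--Schmidt form.

In particular $\|\sigma\cdot f\circ\theta\|\le C\|f\|$. By the two lemmas, this inequality needs only $\log\tau'\in C^\lambda$, and it holds on any compact interval. Exchanging $\tau$ and $\theta$ gives the reverse inequality.

Let $Q_D$ be the law of the centered Gaussian process $X$ indexed by $\mathfrak H$ with covariance $I+D$. By the Feldman--H\'ajek theorem, on $\Omega_n$ the law of $Z$ given $(V,a,g)$ is equivalent to the $Q_D$-law of $(X(1_{[0,x]}))_{0\le x\le1}$. Under $Q_0$ the latter process is an fBm. To prove $\PP_Z\ll\PP_H$, it thus suffices to show that
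\[
\bar Q:=\EE[1_{\Omega_n}Q_D]\ll Q_0.
\]

\emph{Step 2: the second moment.} Choose an orthonormal basis of $\mathfrak H$ made of bases of the bands $j\le|\xi|<j+1$, and regard $Q_D$ as a measure on the coordinates. Restrict it to the coordinates with frequencies $|\xi|<j$. The corresponding compression $D_j$ of $D$ is Hilbert--Schmidt, so the restriction has a density $p_{D_j}$ with respect to $Q_0$. For two such operators,
\[
\int p_{D_j}\,p_{D_j'}\,dQ_0=\det(I-D_jD_j')^{-1/2}\le\exp\big(1+\tfrac12\tr D_jD'_j\big).
\]
The identity is a Gaussian integral in finite dimensions, and extends by $L^2$ martingale convergence. The inequality follows from the series for $\log\det$, since $\|D_jD'_j\|_{S_2}\le\|D\|_{S_4}\|D'\|_{S_4}\le1/4$.

Let primes now denote an independent copy of the volatility. The density $\bar p_j$ of the restriction of $\bar Q$ satisfies
\begin{equation}\label{second}
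\int\bar p_j^{\,2}\,dQ_0\le\EE\Big[1_{\Omega_n}1_{\Omega_n'}\exp\big(1+\tfrac12\tr D_jD_j'\big)\Big].
\end{equation}

\emph{Step 3: the trace is a stochastic integral.} By the formula for the kernel and \eqref{msq},
\[
\tr D_jD_j'=\frac1{2\pi}\int\widehat{\zeta N}(k)\,\overline{\widehat{\zeta N'}(k)}\,w_j(k)\,dk=\int\zeta Nh\,dx.
\]
Here $w_j$ is deterministic, even and compactly supported, $0\le w_j(k)\le C_H|k|$, and $\hat h=w_j\widehat{\zeta N'}$. Condition on the primed copy, so that $h$ is deterministic. By the stochastic Fubini theorem,
\[
\tr D_jD_j'=\int_0^2G(y)\,b_y\,d\tilde V_y,\qquad G(y)=\int_y^2(x-y)^{\gamma-1/2}\zeta(x)h(x)\,dx.
\]
A smooth truncation of $z_+^{\gamma-1/2}$ has Fourier transform $O((1+|\xi|)^{-\gamma-1/2})$. Writing $\|\cdot\|_{(s)}$ for the $L^2$ Sobolev norm of order $s$, we therefore have on $\Omega_n'$
\[
\|G\|_{L^2[0,2]}\le C_1\|h\|_{(-\gamma-1/2)}\le C_2\|\zeta N'\|_{(1/2-\gamma)}\le C_3n.
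\]
The last step uses $1/2-\gamma<1/4<\lambda$. The constants are deterministic and do not depend on $j$.

On $\Omega_n$ we may truncate $b$ at level $n$. The exponential supermartingale then bounds \eqref{second} by $\exp(1+C_3^2n^4/8)$. So the martingale $(\bar p_j)$ is bounded in $L^2(Q_0)$, and $\bar Q\ll Q_0$. Letting $n\to\infty$ gives $\PP_Z\ll\PP_H$.

\emph{Step 4: the reverse direction.} By Step 1, almost every conditional law of $Z$ has the same Cameron--Martin space as $\PP_H$. Shifts in this space therefore preserve the null sets of $\PP_Z$. Hence the set $\{d\PP_Z/d\PP_H>0\}$ is invariant under them, up to $\PP_H$-null sets. It has positive measure, so it has measure one. \eop

\subsection{Consequences for the Log-Scale Spectrum}

\begin{corollary}
Under the assumptions of Theorem \ref{equiv} the following hold.

(a) Every almost sure property of fBm on $[0,1]$ holds for $Z$. Any sequence of tests of $\PP_H$ whose level tends to zero has power tending to zero against $\PP_Z$.

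(b) Let $F_n$ be vectors, of fixed dimension, of quadratic forms in the path, centered under $\PP_H$. If $F_n$ has a Gaussian limit law under $\PP_H$, then it has the same limit law under $\PP_Z$.
\end{corollary}

\pf{Proof} Part (a) is immediate. Under $\PP_H$, the vector $F_n$ lies in the second Wiener chaos and is uncorrelated with the first. By the theorem of Peccati and Tudor \cite{pt}, it is asymptotically independent of any finite set of values of the path. By approximation, $\EE[\varphi(F_n)G]\to\EE\varphi(F_\infty)\,\EE G$ for bounded continuous $\varphi$ and $G\in L^1(\PP_H)$. Take $G=d\PP_Z/d\PP_H$. \eop

Wavelet variances are quadratic forms. By the delta method, a regression estimator of $H$ based on finitely many fine scales of $Z$ has the same Gaussian limit as under constant volatility, with no increase in variance.

\section{Detecting the Volatility with Wavelet Moments}

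\subsection{The Detail Coefficients}

Call $\psi\in C_c^\infty(0,1)$ \emph{admissible} if $\int\psi=0$ and $\|\psi\|=1$. For $x\in J=[1/4,1/2]$ and $0<r\le1/2$, put $\psi_{x,r}(y)=r^{-H}\psi((y-x)/r)$ and
\[
d(x,r)=\int\psi_{x,r}\,dZ=-\int\psi_{x,r}'(y)Z_y\,dy.
\]
This is a normalized detail coefficient of $Z$, for a wavelet with two vanishing moments. We average over positions and scales by
\[
\mathcal A_\varepsilon[F]=\frac1{\log(1/\varepsilon)}\int_\varepsilon^{1/2}\!\!\int_JF(x,r)\,dx\,\frac{dr}r.
\]
Let $\He_n$ be the Hermite polynomials, so that $\He_3(z)=z^3-3z$ and $\He_4(z)=z^4-6z^2+3$. All limits below are in probability as $\varepsilon\to0$.

\begin{lemma}\label{decay}
Let the volatility be exogenous, let $0<\lambda<\gamma$ and $r\le r'$, and let $\Gamma$ be the conditional covariance of $d(x,r)$ and $d(x',r')$. For $n\ge2$,
\[
\iint_{J^2}|\Gamma|^n\,dx\,dx'\le C\big(r+r^{n\lambda+2q}\big).
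\]
Under $\PP_H$ the second term is absent. Consequently, under $\PP_H$,
\begin{equation}\label{null}
\mathcal A_\varepsilon[r^{-p}\He_n(d)]\to0\qquad(n\ge2,\ p\le1/2).
\end{equation}
\end{lemma}

\pf{Proof} By \eqref{cov}, $\Gamma=(rr')^{-H}\int\psi(\frac{y-x}r)e^{qv(y)}G(y)\,dy$, where
\[
G(y)=\int\psi\Big(\frac{z-x'}{r'}\Big)e^{qv(z)}K(\tau(y)-\tau(z))\,dz.
\]
Put $\Theta=1+|x-x'|/r'$. On $[x,x+r]$ we have $|G|\le Cr'^{\,2\alpha}\Theta^{-2q}$, and the oscillation of $G$ is at most $Cr^{2\alpha}\Theta^{-1-2q}$. For $\Theta\le10$ the last bound follows from $\int|K(z+h)-K(z)|dz=C|h|^{2\alpha}$, and for $\Theta>10$ by differentiating $K$. Since $\int\psi=0$,
\[
|\Gamma|\le C(r/r')^H\Theta^{-1-2q}+Cr^\lambda(r/r')^q\Theta^{-2q}.
\]
Now use $\iint\Theta^{-2}\le Cr'$, $\iint\Theta^{-2q}\le Cr'^{\,2q}$ and $nH>1$. For \eqref{null}, note that
\[
\iint_{\varepsilon\le r\le r'\le1/2}r\,(rr')^{-1/2}\,\frac{dr\,dr'}{rr'}=O(\log(1/\varepsilon)).
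\]
The average in \eqref{null} is centered and thus has variance $O(1/\log(1/\varepsilon))$. \eop

A star will denote rescaling around $(x,r)$. Thus $W^*_p=r^{-1/2}(\tilde W_{x+rp}-\tilde W_x)$, similarly for $V^*$, and $U^*_p=r^{-\gamma}(U_{x+rp}-U_x)$.

\begin{lemma}\label{lln}
Let $F$ be an integrable functional of $(\tilde W,\tilde V)$, and let $h$ be any random continuous function on $J$. Then $\mathcal A_\varepsilon[h(x)F(W^*,V^*)]\to\EE F\int_Jh$.
\end{lemma}

\pf{Proof} For an interval $J'\subset J$, scaling and the ergodic theorem give $\int_{J'}F(W^*,V^*)dx\to|J'|\,\EE F$ in $L^1$ as $r\to0$. Averaging over $r$ preserves this limit. This proves the claim for step functions with random heights on a fixed partition. Approximate $h$ uniformly by such functions, and use that $\mathcal A_\varepsilon[|F|]$ has bounded mean. \eop

We shall also need the linear functional
\[
\ell_\psi(u)=\iint\psi(x)\psi(y)K(x-y)\,\mathcal Lu(x,y)\,dx\,dy.
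\]
It is bounded on $C[0,1]$ and vanishes on constants. It is not zero. Indeed, $u(x)=x^2$ gives $\mathcal Lu=q(x-y)^2/3$, and $\iint\psi(x)\psi(y)|x-y|^{2H}dx\,dy=-2\,\mathrm{Var}\int\psi B\,dx<0$. Since fBm has full support, $\EE\,\ell_\psi(U)^2>0$.

\subsection{Rough Volatility and Kurtosis}

\begin{theorem}\label{kurt}
Suppose that the volatility \eqref{vol} is exogenous and $\gamma\le1/4$. For every admissible $\psi$,
\[
\mathcal A_\varepsilon\big[r^{-2\gamma}\He_4(d)\big]\to3\,\EE\,\ell_\psi(U)^2\int_Jb_x^2\,dx>0.
\]
Hence $\PP_Z$ and $\PP_H$ are singular.
\end{theorem}

\pf{Proof} Take $\lambda<\gamma$ with $2\lambda>\gamma$ and $\gamma-\lambda<q/2$. Let $1+\delta(x,r)$ be the conditional variance of $d(x,r)$. By \eqref{cov}, \eqref{rem} and Lemma \ref{clock}(b), we have $|\delta|\le Cr^\lambda$ and, for some $c>0$,
\[
\delta(x,r)=r^\gamma b_x\,\ell_\psi(U^*)+O(r^{\gamma+c}).
\]
Also $\ell_\psi(U^*)=O(r^{-\eta})$ for every $\eta>0$. Lemma \ref{lln} therefore gives
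\begin{equation}\label{deltas}
\mathcal A_\varepsilon[r^{-2\gamma}\delta^2]\to\EE\,\ell_\psi(U)^2\int_Jb^2.
\end{equation}
In terms of conditional Wick powers, $\He_4(d)={:}d^4{:}+6\delta\,{:}d^2{:}+3\delta^2$. The conditional mean is $3\delta^2$, and the conditional covariance between $(x,r)$ and $(x',r')$ is $24\Gamma^4+72\delta\delta'\Gamma^2$. Integrate it over $J^2$ and multiply by $(rr')^{-2\gamma}$. By Lemma \ref{decay} and $2\gamma\le1/2$, for $r\le r'$ the result is at most
\[
Cr(rr')^{-1/2}+Cr^{2q-4(\gamma-\lambda)}.
\]
The last exponent is positive, so the conditional variance of the statistic is $O(1/\log(1/\varepsilon))$. This proves the limit.

Under $\PP_H$ the limit is zero by \eqref{null}. Both limits hold almost surely along a subsequence, which proves singularity. \eop

\begin{remark}\rm
For exogenous volatility and \emph{every} $\gamma\le1/2$, the conditional law of $Z$ given $\sigma$ is almost surely singular to $\PP_H$. Otherwise its covariance would be $I+S$ with $S$ Hilbert--Schmidt, and $|\delta|\le\|S\psi_{x,r}\|$. Plancherel's theorem gives $\iint\langle f,\psi_{x,r}\rangle^2r^{-2}dx\,dr\le C\|f\|^2$, so that $\iint\delta^2r^{-2}dx\,dr\le C\|S\|_{S_2}^2$. This contradicts \eqref{deltas}, whose proof did not use $\gamma\le1/4$. Theorem \ref{equiv} is therefore entirely an effect of averaging over the volatility.
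\end{remark}

\subsection{Leverage and Skewness}

For $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$, define
\[
u_\psi(p)=c_H\int_{-\infty}^p(p-y)^{\gamma-1/2}\,\mathcal I\psi(y)\,dy.
\]
Its Fourier transform is a positive multiple of $(i\xi)^{-\gamma-1/2}(-i\xi)^{-\alpha}\hat\psi(\xi)$, which is integrable. So $u_\psi$ is smooth and vanishes at infinity. The multiplier has argument $\pm\pi(\gamma+q)/2$, and $\gamma+q<1$. Hence
\begin{equation}\label{pos}
\int\psi\,u_\psi>0\qquad\text{if }\psi\ne0.
\end{equation}

\begin{theorem}\label{skew}
Suppose that the volatility \eqref{vol} has $1-H<\gamma\le1/2$. For every admissible $\psi$,
\[
\mathcal A_\varepsilon\big[r^{-\gamma}\He_3(d)\big]\to3\rho\,\ell_\psi(u_\psi)\int_Jb_x\,dx.
\]
There is an admissible $\psi$, depending only on $H$ and $\gamma$, with $\ell_\psi(u_\psi)\ne0$. Hence $\PP_Z$ and $\PP_H$ are singular whenever $\rho\ne0$.
\end{theorem}

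The process $Z$ is no longer conditionally Gaussian, so we expand its coefficients pathwise. Fix $\lambda\in(q,\gamma)$, so that $\nu=\alpha+\lambda\in(1/2,1)$. Formula \eqref{mvn} holds simultaneously for all compactly supported $f\in C^\lambda$, with Young integrals on both sides. To see this, approximate $f$ from a countable set of smooth functions in a slightly weaker H\"older norm, in which both sides are continuous.

Apply the formula to $f=\sigma\cdot\psi_{x,r}\circ\theta$ and substitute $s=\tau(x+rp)$. With
\[
u(p)=v(x+rp)-v(x),\qquad M_p=r^{-1/2}e^{-v(x)/2}W_{\tau(x+rp)},
\]
we obtain
\begin{equation}\label{exact}
d(x,r)=\int_{-\infty}^1\Phi_u\,dM,\qquad
\Phi_u(p)=c_H\int_p^\infty\Big(\int_p^ze^u\Big)^{\alpha-1}\psi(z)e^{qu(z)}dz.
\end{equation}
Let $\dot\Phi[\cdot]$ be the derivative of $u\mapsto\Phi_u$ at zero. Let $\mathbb X$ be the path with increments
\[
\mathbb X_{p'}-\mathbb X_p=U_p^*(W^*_{p'}-W^*_p)+\int_p^{p'}(U^*_z-U^*_p)\,dW^*_z,
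\]
where the last integral is an It\^o integral. Define the Young integrals
\[
d_0=\int\Phi_0\,dW^*,\qquad d_1=\int\dot\Phi[U^*]\,dW^*+\frac12\int\Phi_0\,d\mathbb X.
\]
Both are fixed functionals of $(W^*,V^*)$. Moreover $d_0(x,r)$ is the detail coefficient of the exact fBm built from $\tilde W$ by \eqref{mvn}.

\begin{lemma}\label{expand}
For some $c'>0$, uniformly in $x\in J$,
\[
d=d_0+r^\gamma b_x\,d_1+O(r^{\gamma+c'}).
\]
Also $|d_0|+|d_1|=O(r^{-\eta})$ for every $\eta>0$.
\end{lemma}

\pf{Proof} Fix $c\in(0,\min(q,\gamma))$ such that Lemma \ref{clock}(b) holds and $b\in C^c$. Split $(-\infty,1]$ into $A_1=[-2,1]$ and $A_L=[-2L,-L]$, $L=2,4,8,\dots$. After rescaling $A_L$ by $L$, let $\|\cdot\|_L$ be the $C^\nu$ norm, and let $[\cdot]_L$ be a H\"older seminorm of order just below $1/2$. Young's inequality reads $|\int_{A_L}\Phi\,dX|\le C\|\Phi\|_L[X]_L$. The symbol $\lesssim$ will hide a random constant and a factor $(L/r)^\eta$, with $\eta$ as small as we wish.

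\emph{The integrators.} Scaling and the Borel--Cantelli lemma, applied on the intervals $[-2^n,2]$, give together with Lemma \ref{chain}
\[
[W^*]_L+[M]_L\lesssim L^{1/2},\qquad[\mathbb X]_L\lesssim L^{1/2+\gamma},\qquad\sup_{[-2L,2]}|U^*|\lesssim L^\gamma.
\]
We claim that
\begin{equation}\label{integrators}
[M-W^*]_L\lesssim L^{1/2}(rL)^c,\qquad
\big[M-W^*-\tfrac12r^\gamma b_x\mathbb X\big]_L\lesssim L^{1/2}(rL)^{\gamma+c}.
\end{equation}
For $rL>1/16$ this follows from the separate bounds. Otherwise all times involved lie in $[1/8,2]$. Put $f=e^{v/2}$, $f'=fb/2$ and $\mathfrak r(y,z)=f_z-f_y-f'_y(U_z-U_y)$, which is $O(|z-y|^{\gamma+c})$ by Lemma \ref{clock}(b). Recall that $W\circ\tau=\int f\,d\tilde W$. Between the times $y<y'$, the increment of the second process in \eqref{integrators} is $r^{-1/2}f_x^{-1}$ times
\[
\int_y^{y'}\mathfrak r(y,z)\,d\tilde W_z+\mathfrak r(x,y)(\tilde W_{y'}-\tilde W_y)+(f'_y-f'_x)\int_y^{y'}(U_z-U_y)\,d\tilde W_z.
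\]
Lemma \ref{chain} gives the second bound in \eqref{integrators}, and the first follows from it.

\emph{The integrands.} On $[-2L,2]$ we have
\begin{equation}\label{ubounds}
|u|\le C,\qquad|u|\lesssim(rL)^\gamma,\qquad|u-r^\gamma b_xU^*|\lesssim(rL)^{\gamma+c}.
\end{equation}
For $L=1$ these bounds also hold in the $C^\lambda$ norm. We claim that
\begin{equation}\label{integrands}
\begin{gathered}
\|\Phi_0\|_L\lesssim L^{\alpha-2},\qquad\|\dot\Phi[U^*]\|_L\lesssim L^{\alpha-1},\qquad\|\Phi_u-\Phi_0\|_L\lesssim r^\gamma L^{\alpha-1},\\
\|\Phi_u-\Phi_0-r^\gamma b_x\dot\Phi[U^*]\|_L\lesssim r^\gamma L^{\alpha-1}(rL)^c.
\end{gathered}
\end{equation}
For $L=1$, write $\Phi_u(p)=\int_p^2(z-p)^{\alpha-1}G_u(p,z)\,dz$. The map $u\mapsto G_u$ is smooth, with derivatives bounded on bounded sets, from $C^\lambda$ into the Banach algebra of $\lambda$-H\"older functions $G$ satisfying $|\partial_pG|\le C(z-p)^{\lambda-1}$. The integral maps this algebra boundedly into $C^\nu[-2,1]$. Indeed, to compare $p$ with $p+h$, subtract the constant $G(p,p)$, whose contribution is smooth. The part $z-p\le2h$ is then $O(h^\nu)$. On the rest, the derivative of the integrand in $p$ is $O((z-p)^{\nu-2})$, which again gives $O(h^\nu)$. Taylor's formula and \eqref{ubounds} now yield \eqref{integrands}.

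For $L\ge2$, write
\[
\Phi_u(p)=c_H\Big(\int\psi e^{qu}\Big)\Big(\int_p^0e^u\Big)^{\alpha-1}+E_u(p).
\]
Consider the second parenthesis with its power, and $E_u$, as functions of $u$ in the supremum norm with values in the rescaled space $C^1(A_L)$. On bounded sets, they and their first two derivatives are $O(L^{\alpha-1})$ and $O(L^{\alpha-2})$ respectively. The first parenthesis vanishes at $u=0$ and depends only on $u|_{[0,1]}$, so it is $\lesssim r^\gamma$. Taylor's formula, \eqref{ubounds} and $1\wedge(rL)^\gamma\le(rL)^c$ give \eqref{integrands}.

\emph{Conclusion.} By \eqref{exact}, $d-d_0-r^\gamma b_xd_1$ equals
\begin{multline*}
\int\big(\Phi_u-\Phi_0-r^\gamma b_x\dot\Phi[U^*]\big)dW^*+\int(\Phi_u-\Phi_0)\,d(M-W^*)\\
+\int\Phi_0\,d\big(M-W^*-\tfrac12r^\gamma b_x\mathbb X\big).
\end{multline*}
On $A_L$ each term is $\lesssim r^{\gamma+c}L^{c-q}$, which is summable over dyadic $L$. The bounds on $d_0$ and $d_1$ follow in the same way. \eop

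\pf{Proof of Theorem \ref{skew}} By Lemma \ref{expand}, uniformly in $x\in J$ as $r\to0$,
\[
r^{-\gamma}\He_3(d)=r^{-\gamma}\He_3(d_0)+3b_x\He_2(d_0)\,d_1+o(1).
\]
The average of the first term tends to zero by \eqref{null}. The variable $d_1$ is a limit in probability of Riemann sums that are quadratic in Gaussian variables. These sums therefore converge in every $L^p$. By Lemma \ref{lln}, the average of the second term tends to $3\,\EE[\He_2(d_0)d_1]\int_Jb$.

For centered jointly Gaussian variables, $\EE[\He_2(d_0)X_1X_2]=2\,\EE[d_0X_1]\,\EE[d_0X_2]$. We have $\EE[d_0\,dW^*_p]=\Phi_0(p)\,dp$ and $\EE[d_0U^*_p]=\rho\,\bar u(p)$, where $\bar u=u_\psi-u_\psi(0)$. Applying this to the Riemann sums gives
\[
\EE[\He_2(d_0)d_1]=\rho\int\big(2\dot\Phi[\bar u]\Phi_0+\bar u\,\Phi_0^2\big)dp
=\rho\,\frac{d}{dt}\Big|_{t=0}\int\Phi_{t\bar u}^2\,e^{t\bar u}\,dp.
\]
The last integral is the variance of \eqref{exact} for the deterministic function $t\bar u$. By \eqref{cov} it equals $\iint\psi(x)\psi(y)K(x-y)\,\mathcal C_{t\bar u}(x,y)\,dx\,dy$, whose derivative at zero is $\ell_\psi(u_\psi)$. This proves the limit.

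It remains to find $\psi$. On mean zero test functions define
\[
T(\psi_1,\psi_2,\psi_3)=\iint\psi_1(x)\psi_2(y)K(x-y)\,\mathcal Lu_{\psi_3}(x,y)\,dx\,dy.
\]
Suppose that $T(\psi,\psi,\psi)=0$ for all $\psi$. Polarization gives
\[
T(\psi_2,\psi_2,\psi_1)+2T(\psi_1,\psi_2,\psi_2)=0.
\]
Let $\psi_1$ be the derivative of a nonzero, nonnegative bump in $(0,1/4)$, so that $K*\psi_1(1/2)\ne0$. Let $\psi_2(y)=\phi((y-1/2)/s)$ with $\phi$ admissible, and let $s\to0$. Since $u_{\psi_1}$ is smooth, $\mathcal Lu_{\psi_1}=O(|x-y|^2)$, and the first term is $O(s^{2H+2})$.

Next, $u_{\psi_2}(y)=s^{\gamma+H}u_\phi((y-1/2)/s)$, and $u_\phi$ vanishes at infinity. So only the term $q\,u_{\psi_2}(y)$ of $\mathcal Lu_{\psi_2}(x,y)$ contributes to leading order, and
\[
T(\psi_1,\psi_2,\psi_2)=s^{1+\gamma+H}\Big(q\,K*\psi_1(1/2)\int\phi\,u_\phi+o(1)\Big).
\]
By \eqref{pos} and $1+\gamma+H<2H+2$, this is a contradiction.

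Finally $b<0$, so for a suitable $\psi$ and $\rho\ne0$ the limit is almost surely nonzero. Under $\PP_H$ it is zero by \eqref{null}, and singularity follows as before. \eop

\section{Conclusion}

In a market driven by Brownian motion, business time removes every volatility. With long range dependence the outcome depends on the volatility. Exogenous diffusion volatility is removed up to equivalence of laws for every $H\in(1/2,1)$, and wavelet regression on the business clock then behaves asymptotically as if the volatility were constant. Any nonzero leverage leaves a skewness that can be detected from a single path. For $H\le3/4$, which includes the values near $0.6$ reported in \cite{bps}, exogenous volatility of the form \eqref{vol} is removed exactly when $\gamma>1/4$. The roughness near $0.1$ reported in \cite{gjr} lies on the singular side.

One exogenous range remains open, namely $H>3/4$ with $1/4<\gamma\le H-1/2$, where the estimates of Lemmas \ref{nonlin} and \ref{lin} are not available. We have not treated $H<1/2$, or decided the case of a volatility that depends on $W$ while $\rho=0$.

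\appendix
\section{Appendix}

\subsection{Increments of Stochastic Integrals}

The following is a form of the Kolmogorov criterion for rough paths \cite{fh}.

\begin{lemma}\label{chain}
On a compact interval, let $X$ be a continuous local martingale with Lipschitz bracket, and let $f$ be adapted. Suppose that either
\begin{itemize}
\item[(i)] $\mathfrak r(y,z)=f_z-f_y$, with $f\in C^\mu$; or
\item[(ii)] $\mathfrak r(y,z)=f_z-f_y-f'_y(U_z-U_y)=O(|z-y|^\mu)$, with $\mu=\gamma+c$ and $f'\in C^c$ adapted.
\end{itemize}
Then for every $\eta>0$, almost surely and uniformly in $y<x$,
\[
\int_y^x\mathfrak r(y,z)\,dX_z=O(|x-y|^{1/2+\mu-\eta}).
\]
\end{lemma}

\pf{Proof} By stopping we may take the constants in the hypotheses to be deterministic. The Burkholder--Davis--Gundy inequality and the Borel--Cantelli lemma give the bound on dyadic intervals. A general interval $[y,x]$ is a union of dyadic intervals, with at most two of each length. On a piece with left endpoint $y'$, the difference $\mathfrak r(y,z)-\mathfrak r(y',z)$ equals $\mathfrak r(y,y')$ in case (i). In case (ii) it equals $\mathfrak r(y,y')+(f'_{y'}-f'_y)(U_z-U_{y'})$, and the integral of the last term is controlled by case (i). The contributions of the pieces form geometric series of the required size. \eop

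\subsection{Proof of Lemma \ref{clock}}

Put $X^0_t=-H^{-1}\int_0^{t\vee0}a\,dV$, $X=X^0\circ\tau$ and $\kappa=\gamma-1/2$. Then
\[
\hat X_x:=\int_0^{x\vee0}e^{\kappa v}\,dX=\int_0^{x\vee0}b\,d\tilde V.
\]
If $\gamma=1/2$, then $N=\hat X=X$ and $R=-H^{-1}g\circ\tau$, and (b) follows from Lemma \ref{chain}.

Let $\gamma<1/2$. Integration by parts gives $v=-H^{-1}g\circ\tau+(\mathcal DX^0)\circ\tau$ and $N=\mathcal D\hat X$ on $[0,2]$, where
\[
\mathcal DE(x)=\int_{-\infty}^xk_0(x,y)\,(E(x)-E(y))\,dy,\qquad k_0(x,y)=|\kappa|(x-y)^{\kappa-1}.
\]
For a general kernel $k$, the increment of such an integral from $x_0$ to $x_1=x_0+h$ consists of three parts:
\begin{enumerate}
\item the difference of the two integrals over $y\ge x_0-h$;
\item $(E(x_1)-E(x_0))\int_{-\infty}^{x_0-h}k(x_1,y)\,dy$;
\item $\int_{-\infty}^{x_0-h}(k(x_1,y)-k(x_0,y))(E(x_0)-E(y))\,dy$.
\end{enumerate}
Suppose that $k=k_0$, $0<\mu<\gamma$, $\eta$ is small, and
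\begin{equation}\label{Ebound}
|E(x)-E(y)|\le C|x-y|^{1/2-\eta}\big(|x-x_0|+|y-x_0|\big)^\mu.
\end{equation}
Then direct integration shows that each part is $O(h^{\gamma+\mu-\eta})$. The first integral converges because $\gamma>\eta$, and the third because $\gamma+\mu<1$.

For (a), put $\varkappa=e^{\kappa v(x_0)}$ and $k_1(x,y)=k_0(\tau(x),\tau(y))\,\tau'(y)$. Then
\[
(\mathcal DX^0)(\tau(x))-\mathcal D\hat X(x)=\int_{-\infty}^x(k_1-\varkappa k_0)(x,y)\,(X_x-X_y)\,dy-\mathcal D(\hat X-\varkappa X)(x).
\]
By Lemma \ref{chain}, $E=\hat X-\varkappa X$ satisfies \eqref{Ebound} for every $\mu<\gamma$, uniformly in $x_0$. This handles the last term.

For the first term, $X$ is $(1/2-\eta)$-H\"older. Since $\tau'\in C^\mu$, for $x\in[x_0,x_1]$ and $i=0,1$ we have
\[
|\partial_x^i(k_1-\varkappa k_0)(x,y)|\le C(x-y)^{\kappa-1-i}(h+|y-x_0|)^\mu.
\]
So parts 1 and 3 are bounded as before. The integral in part 2 is explicit:
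\[
(\tau(x_1)-\tau(x_0-h))^\kappa-\varkappa(2h)^\kappa=O(h^{\kappa+\mu}).
\]
The whole increment is therefore $O(h^{\gamma+\mu-\eta})$. Taking $\mu$ close to $\gamma$ proves (a).

For (b), let $\tilde V^+_x=\tilde V_{x\vee0}$ and $E=\hat X-b_{x_0}\tilde V^+$. By Lemma \ref{chain}, $E$ satisfies \eqref{Ebound} with $\mu$ a H\"older exponent of $b$. Hence the increment of $N-b_{x_0}\mathcal D\tilde V^+$ from $x_0$ to $x_0+h$ is $O(h^{\gamma+\mu-\eta})$. The function $U-\mathcal D\tilde V^+$ is smooth on $(0,\infty)$, and $R$ is H\"older of an order above $\gamma$. This gives (b) for $y\ge x$. The case $y<x$ follows from the H\"older continuity of $b$ and $U$. \eop

\end{document}
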